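\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ts}{\Theta_\star}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Learning Coefficients of Linear Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian learning of linear recurrent networks that have more hidden states than the system generating the data. The regret of the Bayes predictor on $N$ samples is $\lambda\log N-(\mu-1)\log\log N+O_P(1)$, and we determine the learning coefficient $\lambda$ and its multiplicity $\mu$. With $p$ inputs, $m$ outputs, $n$ states and a teacher of order $r$, we prove that $2\lambda=r(m+p)+(n-r)\min\{m,p\}$ for every teacher once the context is long enough. We then give $\lambda$ and $\mu$ for every context length and almost every teacher. Finally, we show that with a diagonal state matrix $\lambda$ grows as $\sqrt{mpn/2}$ instead of linearly in $n$.
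\end{abstract}

\section{Introduction}

Linear recurrences are the standard model of system identification, and they form the recurrent layer of many sequence models~\citep{gu2022,orvieto2023}. The number of hidden states needed to explain the data is rarely known, so it is usually chosen generously. We ask how much a learner pays for the states that it does not need.

In a regular model with $d$ parameters, the Bayes predictor has cumulative log-loss regret about $\frac d2\log N$. A network with unnecessary states is not regular. The parameters that reproduce the data form a singular algebraic set, and counting parameters gives the wrong answer. \citet{watanabe2009} showed that the regret of such models takes the form $\lambda\log N-(\mu-1)\log\log N$. The number $\lambda$ is called the \emph{learning coefficient}, or real log canonical threshold, and $\mu$ is its \emph{multiplicity}. In Watanabe's theory $\lambda/N$ is also the leading term of the Bayes generalization error. The pair $(\lambda,\mu)$ is what one needs to correct the Bayesian information criterion (BIC) in singular models~\citep{drton2017}.

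Finding this pair is difficult, and it is known for few architectures. Two-layer linear networks were solved by \citet{aoyagi2005a}, and deep linear networks two decades later~\citep{aoyagi2024,lehalleur2024}. These works use the fact that each layer has its own weights, so that the network is multilinear in its parameters. A recurrent network applies the same matrix at every step, and the data reveal many powers of it at once. To our knowledge, the learning coefficient of linear recurrent networks has remained undetermined for all context lengths greater than one.

\textbf{Contributions:} We consider networks with $p$ inputs, $m$ outputs and $n$ states, trained on sequences of length $H$ produced by a teacher of order $r\le n$. For $H\ge n+r$, and also for a single long trajectory, we prove that every teacher has
\[
2\lambda=r(m+p)+(n-r)\min\{m,p\},
\]
with $\mu=n-r+1$ if $m=p$ and $\mu=1$ otherwise. This covers Kalman predictors of Gaussian time series. Next, we determine $(\lambda,\mu)$ for all values of $(m,p,n,r,H)$ and all teachers outside an explicit set of measure zero. The case $H=1$ is the formula of \citet{aoyagi2005a}. Finally, we show that diagonal recurrences have $\lambda=\sqrt{mpn/2}+O(1)$ on long contexts as $n$ grows. Dense and diagonal networks represent families of input-output maps of the same dimension, so this gap comes from the parameterization.

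The proof for dense networks has two parts. We first remove the states of the teacher one at a time, by a change of variables that shortens the context of one input and one output. This leaves a smaller network whose teacher is zero. We then undo the weight sharing by treating the hidden trajectories as free variables. The time shift acting on these trajectories is a pair of matrices whose orbit under changes of basis is open. We may therefore replace it by a random pair, after which the constraints decouple entry by entry.

\section{Preliminaries}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\vol$ for Lebesgue measure, and $x_+=\max\{x,0\}$. A square matrix is stable if its spectral radius is less than one. The relations $\lesssim$ and $\asymp$ hide positive constants that do not depend on $N$ or $\eps$. Statements involving $\eps$ refer to all sufficiently small $\eps>0$.

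A linear recurrent network of order $n$ is a triple $\Theta=(A,B,C)\in\R^{n\times n}\times\R^{n\times p}\times\R^{m\times n}$. It maps inputs to outputs by
\begin{equation}\label{eq:model}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+z_t,\qquad x_0=0,
\end{equation}
where $z_t\sim\mathcal N(0,I)$ is independent of the past. Its Markov parameters are $G_k(\Theta)=CA^kB$, so that $y_t=\sum_{k<t}G_ku_{t-1-k}+z_t$. We denote the columns of $B$ by $b_j$ and the rows of $C$ by $c_i$.

\begin{definition}
A network of order $r$ is \emph{minimal} if no network of smaller order has the same Markov parameters. It is \emph{regular} if the leading principal minors of sizes $1,\dots,r$ of its block Hankel matrix $(G_{k+l})_{k,l\ge0}$ are nonzero.
\end{definition}

A network is minimal exactly when it is controllable and observable, or equivalently when its Hankel matrix has rank $r$~\citep{ho1966}. Regular networks are therefore minimal. Almost every network is regular, as we check in Appendix~\ref{app:deflation}.

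The data come from a minimal teacher $\Ts$ of order $r\le n$. We allow $r=0$, the zero teacher. We write $\Ts\oplus0$ for the network of order $n$ obtained by padding the matrices of $\Ts$ with zeros. In the \emph{episodic} setting we observe $N$ independent runs of \eqref{eq:model} up to time $H$. In the \emph{single-trajectory} setting we observe one run up to time $N$, and we set $H=n+r$ by convention. In both settings the error of $\Theta$ is
\[
\Delta(\Theta)=\Big(\sum_{k=0}^{H-1}\|G_k(\Theta)-G_k(\Ts)\|_F^2\Big)^{1/2}.
\]
Let $\Gamma_{kl}=N^{-1}\sum u_{t-1-k}u_{t-1-l}^\top$. The sum is over all observed steps of all runs, and inputs at negative times are zero. The lags satisfy $0\le k,l<H$ in the episodic setting and are unrestricted for a single trajectory.

\begin{assumption}\label{as:input}
Each input is generated from the past by a rule that does not involve $\Theta$, and $\sup_t\E\|u_t\|^2<\infty$. Each $\Gamma_{kl}$ converges in probability to a matrix $R_{kl}$, and the block matrix $(R_{kl})$ lies between two positive multiples of the identity.
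\end{assumption}

\begin{assumption}\label{as:prior}
The prior $\Pi$ has compact support and a bounded density, and the density is bounded away from zero near $\Ts\oplus0$. In the single-trajectory setting, $A$ is stable throughout the support.
\end{assumption}

\noindent\textbf{Remark:} White Gaussian inputs satisfy Assumption~\ref{as:input}. In the episodic setting, the uniform prior on any large ball satisfies Assumption~\ref{as:prior}.

\medskip
Let $L_N$ be the likelihood. The cumulative log-loss regret of the Bayes predictor against the teacher is the normalized free energy
\[
F_N=-\log\int\frac{L_N(\Theta)}{L_N(\Ts)}\,\Pi(d\Theta).
\]

\begin{definition}
The model has learning coefficient $\lambda$ and multiplicity $\mu$ if
\[
\Pi(\Delta\le\eps)\asymp\eps^{2\lambda}\log^{\mu-1}(1/\eps).
\]
\end{definition}

This is the usual description of the real log canonical threshold by volumes~\citep{watanabe2009}. In our setting its link with the free energy has a direct proof, which also applies to dependent data.

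\begin{lemma}\label{lem:energy}
Under Assumptions~\ref{as:input} and~\ref{as:prior} there are constants $c,c'>0$ such that
\[
-\log\int e^{-cN\Delta^2}d\Pi-O_P(1)\le F_N\le-\log\int e^{-c'N\Delta^2}d\Pi+O_P(1).
\]
In particular, if the model has learning coefficient $\lambda$ and multiplicity $\mu$, then
\[
F_N=\lambda\log N-(\mu-1)\log\log N+O_P(1).
\]
\end{lemma}
The proof is in Appendix~\ref{app:energy}. Both assumptions are in force from now on.

\section{The Price of Extra States}

This section states our results. We begin with long contexts, continue with contexts of arbitrary length, and then compare dense and diagonal recurrences.

\subsection{Long Contexts}

\begin{theorem}[Long contexts]\label{thm:long}
Suppose that $H\ge n+r$ or that the data form a single trajectory. For every minimal teacher of order $r\le n$,
\[
\lambda=\frac{r(m+p)+(n-r)\min\{m,p\}}{2},\qquad
\mu=\begin{cases}n-r+1&\text{if }m=p,\\ 1&\text{if }m\ne p.\end{cases}
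\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. An extra state can be hidden by making it unreachable, which takes $p$ equations, or unobservable, which takes $m$. The theorem says that no cancellation among the states is cheaper, even if their eigenvalues collide with each other or with those of the teacher. The maps of order $n$ form a family of dimension $n(m+p)$. Hence BIC charges $\frac{m+p}{2}\log N$ for each extra state, at least twice what the marginal likelihood charges.

The theorem also applies to systems with process noise, through their steady-state Kalman predictors. With the innovation covariance fixed at $I$, these are the models
\begin{equation}\label{eq:kalman}
x_{t+1}=Ax_t+B_1v_t+B_2y_t,\qquad y_t=Cx_t+z_t,
\end{equation}
where $v_t\in\R^q$ is an exogenous white Gaussian input and $q\ge0$.

\begin{corollary}
Consider one trajectory of \eqref{eq:kalman} from a minimal teacher of order $r$ for which $A$ and $A+B_2C$ are stable. Then $2\lambda=(n+r)m+rq$. The multiplicity is $n-r+1$ if $q=0$ and is $1$ otherwise.
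\end{corollary}

Indeed, \eqref{eq:kalman} is \eqref{eq:model} with $u_t=(v_t,y_t)$ and $p=m+q$. This input is the image of the white noise $(v_t,z_t)$ under a stable filter with a stable inverse. Its spectral density is therefore bounded above and below, and Assumption~\ref{as:input} holds.

\subsection{Contexts of Any Length}

On a short context the network only has to match the first $H$ Markov parameters, so a state may affect the output and still go unnoticed. The map $(A,B,C)\mapsto(A^\top,C^\top,B^\top)$ exchanges $m$ and $p$ and preserves both $\Delta$ and regularity. We may thus assume $m\ge p$. Put
\[
h=n-r,\qquad m_0=r\bmod m,\qquad p_0=r\bmod p,\qquad \ell=H-\lfloor r/m\rfloor-\lfloor r/p\rfloor.
\]

\begin{theorem}[All context lengths]\label{thm:all}
Let $m\ge p$ and $H\ge1$, and let the teacher be regular of order $r\le n$.
\begin{enumerate}
\item[(a)] If $\ell\ge2$, put $\sigma(e)=e\ell-\min\{e,p_0\}$. Then
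\[
2\lambda=r(m+p)+hp+\min_{e}\Big\{(m-p)\sigma(e)+e\big(e+\sigma(p)-p-m_0-h\big)\Big\},
\]
where $e$ ranges over the integers with $0\le e\le p$ and $\sigma(e)\le h$. There are at most two minimizers. If $m>p$, then $\mu$ is their number. If $m=p$, then $\mu$ is the sum over the minimizers of $\min\{h,\sigma(p)-p+e\}-\sigma(e)+1$.
\item[(b)] If $\ell=1$, put $M=m-m_0$ and $P=p-p_0$. Then
\[
2\lambda=Hmp-MP+\min_{e}\big\{eM+(h-e)(P-e)\big\},
\]
where $e$ ranges over the integers with $0\le e\le\min\{h,P\}$, and $\mu$ is the number of minimizers.
\item[(c)] If $\ell\le0$, then $2\lambda=Hmp$ and $\mu=1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $m=p=1$ the formula reads $2\lambda=\min\{n+r,H\}$. With several inputs and outputs, $2\lambda$ can be smaller than both its long-context value and the number $Hmp$ of observed coefficients. For example, if $m=p$, $r=0$ and $n=Hp$, both of these equal $Hp^2$, whereas $2\lambda=Hp^2-\lfloor p^2/4\rfloor$.

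\subsection{Diagonal Recurrences}

Now restrict the network and the teacher to real diagonal state matrices $A=\diag(a_1,\dots,a_n)$. We impose Assumption~\ref{as:prior} on the parameter $(a,B,C)$; Lemma~\ref{lem:energy} holds with the same proof. Define
\[
\Phi=\min_{0\le x\le1}\Big\{(n-1)x+mp\sum_{k=0}^{H-1}(1-kx)_+\Big\}.
\]

\begin{theorem}[Diagonal networks]\label{thm:diag}
For every $H$ and every minimal diagonal teacher of order $r\le n$,
\[
\min\{n,\Phi\}-o_P(1)\le\frac{2F_N}{\log N}\le\Phi+r(m+p)+o_P(1).
\]
If $m,p,r$ are fixed and $H\ge n$, then $\min\{n,\Phi\}$ and $\Phi+r(m+p)$ both equal $\sqrt{2mpn}+O(1)$ as $n\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:diag}. The saving comes from giving all extra states nearly the same eigenvalue, so that only a few moments of their contributions need to cancel. In a diagonal network this costs $n-r-1$ conditions. Theorem~\ref{thm:long} shows that no such saving is available to a dense network.

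\section{Volume Analysis of Recurrent Networks}

This section presents the two lemmas behind Theorems~\ref{thm:long} and~\ref{thm:all}. They concern a slightly more general question, in which each input-output pair has its own context length. A \emph{problem} consists of an order $n$, a teacher $\Ts$ of order at most $n$, and integer \emph{horizons} $H_{ij}$. Its error is defined by
\[
\Delta(\Theta)^2=\sum_{i=1}^m\sum_{j=1}^p\ \sum_{0\le k<H_{ij}}\big(G_k(\Theta)-G_k(\Ts)\big)_{ij}^2 .
\]
The problem has \emph{type} $(\kappa,\mu)$ if, for every bounded neighborhood $\mathcal B$ of $\Ts\oplus0$,
\[
\vol\{\Theta\in\mathcal B:\Delta(\Theta)\le\eps\}\asymp\eps^\kappa\log^{\mu-1}(1/\eps).
\]
When all horizons equal $H$, Assumption~\ref{as:prior} then gives learning coefficient $\kappa/2$ and multiplicity $\mu$.

\subsection{Removing the Teacher}

\begin{lemma}[Deflation]\label{lem:deflation}
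Consider a problem with $G_0(\Ts)_{11}\neq0$, $H_{11}\ge1$, and $H_{ij}\le\min\{H_{i1},H_{1j}\}$ for all $i,j$. Let $H'_{ij}=H_{ij}-\one\{i=1\}-\one\{j=1\}$. There is a teacher $\Ts'$ of order $r-1$ with the following properties.
\begin{enumerate}
\item[(i)] If the problem with order $n-1$, teacher $\Ts'$ and horizons $H'_{ij}$ has type $(\kappa,\mu)$, then the original problem has type $\big(\kappa+\sum_{i,j}(H_{ij})_+-\sum_{i,j}(H'_{ij})_+,\ \mu\big)$.
\item[(ii)] If $\Ts$ is minimal, so is $\Ts'$. If $\Ts$ is regular, so is $\Ts'$ once its first input and its first output are moved to the last position.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:deflation}. The change of variables is one step of the nonsymmetric Lanczos process, a classical tool in partial realization~\citep{gragg1983,aliaga2000}. We apply it to the network and the teacher simultaneously. Cycling through the inputs and the outputs keeps the horizons nearly equal, and after $r$ steps the teacher is zero.

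\subsection{The Zero Teacher}

\begin{lemma}[Zero teacher]\label{lem:zero}
Let $1\le\ell_1\le\dots\le\ell_p\le\ell_1+1$ and $0\le m_0\le m$, and put $\sigma(e)=\ell_1+\dots+\ell_e$. Consider the problem of order $h$ with the zero teacher and horizons $H_{ij}=\ell_j-\one\{i\le m_0\}$. Call a pair of integers $(d',d)$, with difference $e=d-d'$, \emph{admissible} if
\[
0\le e\le p\qquad\text{and}\qquad\sigma(e)\le d\le\min\{h,\sigma(p)-p+e\}.
\]
Let
\[
\varphi(d',d)=hp+(m-p)d+e\big(e+\sigma(p)-p-m_0-h\big).
\]
The problem has type $(\kappa,\mu)$, where $\kappa$ is the minimum of $\varphi$ over admissible pairs, and $\mu$ is the largest number of admissible minimizers that form a chain in the coordinatewise order.
\end{lemma}

The proof is in Appendix~\ref{app:zero}. The integers $d$ and $d'$ are numerical ranks of the Krylov matrix of $(A,B)$, with and without its last time step. We show that each dyadic scale at which these ranks equal $(d',d)$ contributes a factor $2^{-\varphi(d',d)}$ to the volume. The power of the logarithm counts the ways of dividing the scales among the minimizers.

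\section{Related Works}

The role of the real log canonical threshold in Bayesian learning is developed in \citet{watanabe2009}, and \citet{drton2017} use it for model selection. Among linear architectures, exact values are known for reduced rank regression~\citep{aoyagi2005a} and for deep networks with untied weights~\citep{aoyagi2024,lehalleur2024}. Recent work treats probabilistic principal component analysis~\citep{drton2026} and polynomial networks~\citep{graziani2026}. For models with hidden dynamics, \citet{yamazaki2005} bound the coefficient of hidden Markov models.

The identification of linear systems has mostly been studied by other means. \citet{hannan1980} analyzes penalized likelihood for overfitted ARMA models, \citet{oymak2019} give finite-sample guarantees for the realization method of \citet{ho1966}, and \citet{hardt2018} analyze gradient descent. These works concern point estimators and do not evaluate the marginal likelihood.

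Several ingredients of our proofs have earlier sources. The normal form of a generic rectangular pencil is due to Kronecker; see \citet{gantmacher1959} and \citet{demmel1995}. Counting homomorphisms between generic quiver representations according to their ranks goes back to \citet{schofield1992} and \citet{crawley1996}. The proof of Lemma~\ref{lem:zero} carries out such a count at all scales simultaneously. \citet{lehalleur2024} used quivers of a different type for deep linear networks. For $m=p=1$, the diagonal model is close to the Vandermonde-type singularities of one-hidden-layer networks, for which \citet{aoyagi2005b} found square-root growth in the width; see also \citet{watanabe2026}. Our upper bound on $F_N$ in Theorem~\ref{thm:diag} uses the same kind of scaling. The lower bound follows the pattern of the estimates for singular integrals in \citet{arkhipov2004}.

\section{Conclusion and Future Work}

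We determined the learning coefficient and multiplicity of linear recurrent networks for every teacher on long contexts, and for every regular teacher on all contexts. On long contexts, each extra state of a dense network costs $\frac12\min\{m,p\}\log N$. The total cost of the extra states of a diagonal network grows only as the square root of their number.

Two cases are not settled here. On a short context, a teacher that is not regular can lead to very unequal horizons, and the open orbit used in our proof is then unavailable. For diagonal networks our bounds match when $r=0$ and $\Phi\le n$. For $r>0$ and large $n$ they leave an additive gap of $r(m+p)$ in $2\lambda$.

\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

Appendix~\ref{app:energy} relates the free energy to prior volumes. Appendix~\ref{app:deflation} proves the deflation lemma, and Appendix~\ref{app:zero} computes the volume for the zero teacher. Appendix~\ref{app:main} combines these two results, and Appendix~\ref{app:diag} treats diagonal networks.

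\section{From Volume to Free Energy, Proof of Lemma~\ref{lem:energy}}\label{app:energy}

Let $\delta_k=G_k(\Theta)-G_k(\Ts)$. These are the Markov parameters of the \emph{difference network}
\[
\bar A=\diag(A,A_\star),\qquad \bar B=\begin{pmatrix}B\\B_\star\end{pmatrix},\qquad \bar C=\begin{pmatrix}C&-C_\star\end{pmatrix}.
\]
By the Cayley--Hamilton theorem they satisfy the linear recurrence of order $n+r$ given by the characteristic polynomial of $\bar A$. In the single-trajectory setting, the companion matrices of these recurrences form a compact family of stable matrices. Hence $\|\delta_k\|_F\lesssim\rho^k\Delta$ for some $\rho<1$, uniformly over $k$ and the support of $\Pi$. In the episodic setting only $k<H$ occurs, and the same bound is trivial.

Put $S_k=\sum z_tu_{t-1-k}^\top$, summed over all observed steps. Then
\[
\log\frac{L_N(\Theta)}{L_N(\Ts)}=\sum_k\Tr(\delta_k^\top S_k)-\frac N2\sum_{k,l}\Tr(\delta_k\Gamma_{kl}\delta_l^\top).
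\]
Each $S_k$ is a sum of martingale differences, so $\E\|S_k\|_F^2\lesssim N$ uniformly in $k$. The first term is therefore at most $\zeta_N\sqrt N\Delta$ in absolute value, where $\zeta_N\asymp N^{-1/2}\sum_k\rho^k\|S_k\|_F=O_P(1)$.

Replacing $\Gamma_{kl}$ by $R_{kl}$ changes the double sum by at most a constant times $\Delta^2\sum_{k,l}\rho^{k+l}\|\Gamma_{kl}-R_{kl}\|$. This is $o_P(1)\Delta^2$, since each term tends to zero in probability and $\E\|\Gamma_{kl}\|$ is uniformly bounded. After the replacement, the double sum is $\asymp\sum_k\|\delta_k\|_F^2\asymp\Delta^2$. The inequality $\zeta_N\sqrt N\Delta\le\eta N\Delta^2+\zeta_N^2/(4\eta)$, with $\eta$ small, now gives the first claim. The second follows from
\[
\int e^{-\beta\Delta^2}d\Pi=\int_0^\infty e^{-s}\,\Pi(\Delta^2\le s/\beta)\,ds\asymp\beta^{-\lambda}\log^{\mu-1}\beta\qquad(\beta\to\infty).
\]
\hfill$\square$

\section{Removing One State, Proof of Lemma~\ref{lem:deflation}}\label{app:deflation}

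\paragraph{Coordinates.} Suppose $g=c_1b_1\ne0$. Then $\R^n=\R b_1\oplus\ker c_1$. Locally we can choose a basis consisting of $b_1$ and a basis of $\ker c_1$, depending smoothly on $(b_1,c_1)$. In this basis, for $i,j\ge2$,
\begin{equation}\label{eq:blocks}
A=\begin{pmatrix}\alpha&c_1'\\ b_1'&A'\end{pmatrix},\quad
b_1=\begin{pmatrix}1\\0\end{pmatrix},\quad
b_j=\begin{pmatrix}\beta_j\\b_j'\end{pmatrix},\quad
c_1=\begin{pmatrix}g&0\end{pmatrix},\quad
c_i=\begin{pmatrix}\chi_i&c_i'\end{pmatrix}.
\end{equation}
Let $\Theta'$ be the network of order $n-1$ with state matrix $A'$, input columns $b'_1,\dots,b'_p$ and output rows $c'_1,\dots,c'_m$. The original vectors $(b_1,c_1)$, together with $\alpha,\beta,\chi$ and $\Theta'$, are smooth local coordinates for $\Theta$. We may take $g$ as one of the $2n$ coordinates of $(b_1,c_1)$. Let $\Ts'$ be the result of the same construction for $\Ts$. Near $\Ts\oplus0$ we choose the basis so that this point is sent to $\Ts'\oplus0$.

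Let $G(w)=C(I-wA)^{-1}B=\sum_kG_kw^k$, and define $G'(w)$ from $\Theta'$ in the same way. With $Q=(I-wA')^{-1}$, block inversion gives
\[
(I-wA)^{-1}=\begin{pmatrix}0&0\\0&Q\end{pmatrix}
+\frac{1}{1-\alpha w-w^2G'_{11}}\begin{pmatrix}1\\ wQb_1'\end{pmatrix}\begin{pmatrix}1& wc_1'Q\end{pmatrix}.
\]
Here and below, double subscripts denote entries of the series. It follows that, for $i,j\ge2$,
\begin{equation}\label{eq:pivot}
\begin{aligned}
g/G_{11}&=1-\alpha w-w^2G'_{11},&\qquad G_{1j}/G_{11}&=\beta_j+wG'_{1j},\\
gG_{i1}/G_{11}&=\chi_i+wG'_{i1},& G_{ij}-G_{i1}G_{1j}/G_{11}&=G'_{ij}.
\end{aligned}
\end{equation}

\paragraph{Part (i).} We compare two lists of numbers. The first consists of the coefficients of each $G_{ij}$ of degree less than $H_{ij}$. It includes $g=G_{11}(0)$. The second consists of the coefficients of degree less than $H_{ij}$ of the series with index $(i,j)$ in \eqref{eq:pivot}, except that the constant term $1$ of the first series is replaced by $g$.

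Since $H_{ij}\le\min\{H_{i1},H_{1j}\}$ for all $i,j$, each list is a polynomial function of the other and of $1/g$. The correspondence is thus bi-Lipschitz on bounded sets where $|g|$ is bounded below. By \eqref{eq:pivot}, the second list consists of the coefficients of each $G'_{ij}$ of degree less than $H'_{ij}$, together with a vector $\omega$ made up of
\[
k=\sum_{i,j}(H_{ij})_+-\sum_{i,j}(H'_{ij})_+
\]
of the coordinates $g,\alpha,\beta_j,\chi_i$. Writing $\Delta'$ for the error of the smaller problem, we obtain
\[
\Delta(\Theta)\asymp\|\omega-\omega_\star\|+\Delta'(\Theta').
\]
For small $\eps$, the set $\{\Theta\in\mathcal B:\Delta\le\eps\}$ lies in the compact set $\overline{\mathcal B}\cap\{|g|\ge|g_\star|/2\}$. Cover the latter by finitely many relatively compact charts. By Fubini's theorem each chart contributes volume $\lesssim\eps^{k+\kappa}\log^{\mu-1}(1/\eps)$. A small product neighborhood of $\Ts\oplus0$ gives the matching lower bound.

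\paragraph{Part (ii).} If $\Ts'$ had a smaller realization, inserting it in \eqref{eq:blocks} would give a smaller realization of $\Ts$, by \eqref{eq:pivot}. So minimality is preserved.

For regularity, write the Hankel matrix as $\mathcal O\mathcal C$. The columns of $\mathcal C$ are $b_1,\dots,b_p,Ab_1,\dots$ and the rows of $\mathcal O$ are $c_1,\dots,c_m,c_1A,\dots$. In the basis \eqref{eq:blocks}, the Schur complement of the top left entry $g$ is $\widetilde{\mathcal O}\widetilde{\mathcal C}$, where the tilde deletes the first row and the first column.

Consider $A^kb_j$ with its first coordinate deleted. By induction on $k$, for $j\ge2$ it equals $A'^kb_j'$ plus a combination of the vectors $A'^lb_1'$ with $l<k$. For $j=1$ and $k\ge1$ it equals $A'^{k-1}b_1'$ plus a combination of those with $l<k-1$. Hence $\widetilde{\mathcal C}=\mathcal C'U$, where $U$ is unit upper triangular and $\mathcal C'$ has the columns $b_2',\dots,b_p',b_1',A'b_2',\dots$. In the same way $\widetilde{\mathcal O}=L\mathcal O'$, where $L$ is lower triangular with diagonal entries $1$ or $g$. So the leading minor of size $s$ of $\mathcal O\mathcal C$ is a nonzero multiple of the leading minor of size $s-1$ of $\mathcal O'\mathcal C'$. The latter matrix is the Hankel matrix of $\Theta'$ after the stated relabeling. \hfill$\square$

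\medskip
Read backwards, the last argument builds a regular network of order $r$ from one of order $r-1$. Thus the minors in the definition of regularity are nonzero polynomials in the parameters, and almost every network is regular.

\section{Volume for the Zero Teacher, Proof of Lemma~\ref{lem:zero}}\label{app:zero}

The case $h=0$ is trivial, so let $h\ge1$. Put $D=\sigma(p)$ and $D'=D-p$. If $D'=0$, all matrices with $D'$ columns below are empty.

Consider $p$ disjoint paths. Path $j$ has the vertices $(j,k)$ for $0\le k<\ell_j$. Its edge $(j,k)$, for $0\le k<\ell_j-1$, joins the vertices $(j,k)$ and $(j,k+1)$. Order the $D$ vertices and the $D'$ edges lexicographically, and use them as bases of $\R^D$ and $\R^{D'}$. For $\nu\in\{0,1\}$, let $J^\circ_\nu\in\R^{D\times D'}$ send the edge $(j,k)$ to the vertex $(j,k+\nu)$.

Let $X\in\R^{h\times D}$ have the column $A^kb_j$ at the vertex $(j,k)$, and put $X'=XJ_0^\circ$. Then $AX'=XJ_1^\circ$. Let $C_0$ consist of the first $m_0$ rows of $C$, and $C_1$ of the others. Then
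\[
\Delta^2=\|C_0X'\|_F^2+\|C_1X\|_F^2 .
\]
Let $V(\eps)$ be the volume of $\{\Delta\le\eps\}$ in a bounded neighborhood of the origin. We have $\Delta(t\Theta)\le t^2\Delta(\Theta)$ for $0<t\le1$. Therefore changing the neighborhood, or multiplying $\eps$ by a constant, changes $V$ by at most a constant factor. In particular we may take $\eps=2^{-T}$ for an integer $T$.

\subsection{The shift has an open orbit}

Let $\Omega$ be the set of pairs $J=(SJ_0^\circ S',SJ_1^\circ S')$ with $S\in GL_D(\R)$ and $S'\in GL_{D'}(\R)$. The following fact is classical~\citep{gantmacher1959,demmel1995}, and we include its short proof.

\begin{lemma}\label{lem:orbit}
The map $(S,S')\mapsto J$ is a submersion, and $\Omega$ is Zariski open in $(\R^{D\times D'})^2$.
\end{lemma}
\begin{proof}
Identify $\R^D$ with the $p$-tuples of polynomials in $w$ whose $j$th entry has degree less than $\ell_j$. Identify $\R^{D'}$ with those of degrees less than $\ell_j-1$. Then $J_0^\circ$ is the inclusion and $J_1^\circ$ is multiplication by $w$.

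Up to a sign, the kernel of the differential at the identity consists of the pairs $(Z,Z')$ with $ZJ_\nu^\circ=J_\nu^\circ Z'$ for both $\nu$. For such a pair, $Z'$ is the restriction of $Z$, and $Z(wf)=wZ(f)$ on $\R^{D'}$. So the pair is determined by the images of the $p$ constant unit tuples. Entry $i$ of the $j$th image has degree at most $\ell_i-\ell_j$. Since $\ell_i-\ell_j+1\ge0$, the kernel has dimension at most $\sum_{i,j}(\ell_i-\ell_j+1)=p^2$. The rank is thus at least $D^2+D'^2-p^2=2DD'$, which proves the first claim.

The complex orbit is Zariski locally closed and has full dimension, so it is Zariski open. If a real pair $J$ lies in it, then the real linear system $ZJ_\nu^\circ=J_\nu Z'$ has a complex solution with $\det Z\det Z'\ne0$. It therefore has a real one, and $J\in\Omega$.
\end{proof}

\subsection{Randomizing the shift}

Fix compact sets $\mathcal U\subset\Omega$ and $\mathcal V\subset GL_h(\R)$ with nonempty interior, and a constant $K\ge1$. We take both sets invariant under left and right multiplication by orthogonal matrices. Let $I(\eps)$ be the volume of the set of all
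\[
J\in\mathcal U,\quad E_0\in\mathcal V,\quad E_1\in\R^{h\times h},\quad Y\in\R^{h\times D},\quad Y'\in\R^{h\times D'},\quad C_0,\quad C_1
\]
that satisfy $\|Y\|,\|Y'\|\le1$, $\|E_1\|,\|C_0\|,\|C_1\|\le K$, and
\begin{equation}\label{eq:lifted}
\|E_\nu Y'-YJ_\nu\|\le K\eps\quad(\nu=0,1),\qquad\|C_0Y'\|\le K\eps,\qquad\|C_1Y\|\le K\eps.
\end{equation}
We claim that, for every choice of $\mathcal U$, $\mathcal V$ and $K$,
\begin{equation}\label{eq:IV}
I(\eps)\asymp\eps^{2hD'}V(\eps).
\end{equation}

Fix $J$ and $E_0$, and write $J_\nu=SJ_\nu^\circ S'$. By Lemma~\ref{lem:orbit} and compactness, $S$, $S'$ and their inverses can be taken uniformly bounded. Substitute
\[
\widehat Y=YS,\qquad\widehat Y'=E_0Y'S'^{-1},\qquad A=E_1E_0^{-1},\qquad\widehat C_0=C_0E_0^{-1}.
\]
This linear substitution and its inverse are uniformly bounded. Up to constant factors, the four norms in \eqref{eq:lifted} become those of
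\[
W_0=\widehat Y'-\widehat YJ_0^\circ,\qquad W_1=A\widehat Y'-\widehat YJ_1^\circ,\qquad\widehat C_0\widehat Y',\qquad C_1\widehat Y.
\]
Let $B$ consist of the columns of $\widehat Y$ at the vertices $(j,0)$. For fixed $A$, the linear map $(\widehat Y,\widehat Y')\mapsto(B,W_0,W_1)$ is triangular along each path and has determinant $\pm1$. Solving along the paths gives
\[
\|\widehat Y-X\|+\|\widehat Y'-X'\|\lesssim\|W_0\|+\|W_1\|,
\]
where $X$ and $X'$ are built from $(A,B)$. So the section at $(J,E_0)$ contains, and is contained in, a set of the following form: $\|W_0\|,\|W_1\|\lesssim\eps$, and the network $(A,B,(\widehat C_0;C_1))$ lies in a bounded neighborhood of the origin and has $\Delta\lesssim\eps$. The pair $(W_0,W_1)$ has $2hD'$ entries. Integrating over $(J,E_0)$ proves \eqref{eq:IV}.

\subsection{Counting by scales}

Let $s_1\ge s_2\ge\cdots$ and $s_1'\ge s_2'\ge\cdots$ be the singular values of $Y$ and $Y'$, padded with zeros. The \emph{profile} of $(Y,Y')$ is the nondecreasing sequence of pairs
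\[
(d_t',d_t)=\big(\#\{j:s_j'>2^{-t}\},\ \#\{i:s_i>2^{-t}\}\big),\qquad t=1,\dots,T.
\]
Under Lebesgue measure, the $\min\{h,D\}$ singular values of $Y$ have density proportional to $\prod_is_i^{|D-h|}\prod_{i<j}(s_i^2-s_j^2)$~\citep{edelman2005}. This is at most $\prod_is_i^{h+D-2i}$. It is comparable to that bound whenever the ratios $s_{i+1}/s_i$ stay away from one. Moreover $\sum_{d<i\le\min\{h,D\}}(h+D-2i+1)=(h-d)(D-d)$. The same statements hold for $Y'$. Hence the pairs $(Y,Y')$ with a given profile have volume
\begin{equation}\label{eq:profile}
\asymp\prod_{t=1}^T2^{-(h-d_t)(D-d_t)-(h-d_t')(D'-d_t')}.
\end{equation}

Now fix $(Y,Y')$ and consider the volume of the remaining variables. By orthogonal invariance we may assume that $Y$ and $Y'$ are diagonal. For $i\le h$ and $j\le D'$, the entry $(i,j)$ of $E_\nu Y'-YJ_\nu$ is then
\begin{equation}\label{eq:entry}
(E_\nu)_{ij}\,s_j'-s_i\,(J_\nu)_{ij},
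\end{equation}
where a term is absent if its index is out of range. Distinct entries involve distinct bounded variables. The requirement that \eqref{eq:entry} be $O(\eps)$ thus contributes a factor
\[
\lesssim\frac{\eps}{\max\{s_i,s_j',\eps\}}\asymp2^{-\#\{t:\ i\le d_t\text{ or }j\le d_t'\}}.
\]
Likewise, each entry in column $i$ of $C_1$ contributes $\asymp2^{-\#\{t:\,i\le d_t\}}$, and each entry in column $j$ of $C_0$ contributes $\asymp2^{-\#\{t:\,j\le d_t'\}}$. At scale $t$ there are $hD'-(h-d_t)(D'-d_t')$ positions with $i\le d_t$ or $j\le d_t'$. So the remaining variables have volume
\begin{equation}\label{eq:section}
\lesssim\eps^{2hD'}\prod_{t=1}^T2^{\,2(h-d_t)(D'-d_t')-m_0d_t'-(m-m_0)d_t}.
\end{equation}
With $e=d-d'$ we have
\begin{align*}
&(h-d)(D-d)+(h-d')(D'-d')-2(h-d)(D'-d')+m_0d'+(m-m_0)d\\
&\qquad=(h-d)(p-e)+e(D'-d+e)+md-m_0e=\varphi(d',d).
\end{align*}
By \eqref{eq:profile} and \eqref{eq:section}, a profile contributes to $\eps^{-2hD'}I(\eps)$ at most a constant times
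\begin{equation}\label{eq:weight}
\prod_{t=1}^T2^{-\varphi(d_t',d_t)}.
\end{equation}

\subsection{Upper bound}

We first show that, in a profile with nonzero contribution, an inadmissible pair occupies only boundedly many scales. Suppose that $(d_t',d_t)=(d',d)$ for $t_1\le t\le t_2$. By \eqref{eq:entry},
\[
|(J_\nu)_{ij}|\lesssim2^{t_1-t_2}\quad(i\le d,\ j>d'),\qquad|(E_0)_{ij}|\lesssim2^{t_1-t_2}\quad(i>d,\ j\le d').
\]
If $t_2-t_1$ can be arbitrarily large, compactness gives $J\in\mathcal U$ and $E_0\in\mathcal V$ in which these entries vanish. We check that $(d',d)$ is then admissible.

Since $E_0$ is invertible, $e=d-d'\ge0$. The bounds $d\le h$ and $d'\le D'$ give $d\le\min\{h,\sigma(p)-p+e\}$. Since $J\in\Omega$, there are subspaces $\mathcal W'\subset\R^{D'}$ and $\mathcal W\subset\R^D$, of dimensions $D'-d'$ and $D-d$, with $J_\nu^\circ\mathcal W'\subset\mathcal W$ for both $\nu$.

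Record the first nonzero coordinate of each nonzero vector in these subspaces. This gives $D'-d'$ edges and $D-d$ vertices. Both maps $J_\nu^\circ$ are increasing on the bases, so both endpoints of a recorded edge are recorded. We obtain a subforest of the $p$ paths with $(D-d)-(D'-d')=p-e$ components. Hence $e\le p$, and the subforest misses at least $e$ whole paths. It misses exactly $d$ vertices, so $d\ge\sigma(e)$. Thus $(d',d)$ is admissible.

A profile is specified by a chain of distinct pairs and by the lengths of their runs, which sum to $T$. The number of chains is bounded, and so are the lengths of inadmissible runs. After we factor $2^{-\kappa T}$ out of \eqref{eq:weight}, the run length of an admissible pair that is not a minimizer is summed against a convergent geometric series. A chain contains at most $\mu$ minimizers. Once the other lengths are fixed, their run lengths can be chosen in at most $T^{\mu-1}$ ways. By \eqref{eq:IV}, $V(\eps)\lesssim2^{-\kappa T}T^{\mu-1}$.

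\subsection{Lower bound}

Let $(d'_{(1)},d_{(1)}),\dots,(d'_{(\mu)},d_{(\mu)})$ be an increasing chain of admissible minimizers. The \emph{level} of a row index $i$ is the least $k$ with $i\le d_{(k)}$. The level of a column index $j$ is the least $k$ with $j\le d'_{(k)}$. In either case the level is $\mu+1$ if there is no such $k$. Call a position $(i,j)$ \emph{upper}, \emph{middle} or \emph{lower} according as the level of $i$ is less than, equal to or greater than that of $j$.

Let $\mathcal L$ be the linear space of tuples $(J_0,J_1,E_0,E_1)$ such that, for both $\nu$,
\begin{itemize}
\item $J_\nu$ vanishes at upper positions;
\item $E_\nu$ vanishes at lower positions;
\item $E_\nu$ and $J_\nu$ agree at middle positions of level at most $\mu$.
\end{itemize}
Some point of $\mathcal L$ has $E_0=I$, because $d'_{(k)}\le d_{(k)}$ for all $k$. Some point of $\mathcal L$ has $J=J^\circ$. To see this, let $(d',d)$ be admissible. The first $d\ge\sigma(e)$ vertices contain $\bar e\ge e$ whole paths. The edges touching these vertices are exactly the first $d-\bar e\le d'$ edges. So $J^\circ$ vanishes at upper positions.

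The conditions $J\in\Omega$ and $\det E_0\ne0$ are Zariski open, and each holds somewhere on $\mathcal L$. Hence some point of $\mathcal L$ satisfies both. Call it the base point. Choose $\mathcal U$ and $\mathcal V$ to contain neighborhoods of its components $J$ and $E_0$, and take $K$ large.

Consider the profiles that run through our chain with every run of length at least a constant $t_0$. There are $\gtrsim T^{\mu-1}$ of them, and each has weight $2^{-\kappa T}$ in \eqref{eq:weight}. In such a profile, the singular values of $Y$ and $Y'$ of a given level $k\le\mu$ lie in one dyadic interval. Restrict them to the top fraction $\eta$ of that interval. For fixed $\eta$, this changes \eqref{eq:profile} by a constant factor.

It remains to show that \eqref{eq:section} is attained for these $(Y,Y')$. At a middle position of level $\mu+1$ we have $s_i,s_j'\le\eps$, so \eqref{eq:entry} is automatically $O(\eps)$. At every other position, prescribe the value of \eqref{eq:entry} arbitrarily in $[-\eps,\eps]$. Solve for $(J_\nu)_{ij}$ if the position is upper, and for $(E_\nu)_{ij}$ otherwise. Let all other entries of $J_\nu$ and $E_\nu$ range within $\eta$ of the base point.

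Each solved entry then ranges over an interval of length $\asymp\eps/\max\{s_i,s_j'\}$, and it lies within $O(\eta+2^{-t_0})$ of the base point. For small $\eta$ and large $t_0$, we therefore have $J\in\mathcal U$, $E_0\in\mathcal V$, and the first two bounds in \eqref{eq:lifted}. The estimates for $C_0$ and $C_1$ were already two-sided. So \eqref{eq:section} is attained up to a constant, and $V(\eps)\gtrsim2^{-\kappa T}T^{\mu-1}$ by \eqref{eq:IV}. \hfill$\square$

\section{Dense Networks, Proofs of Theorems~\ref{thm:long} and~\ref{thm:all}}\label{app:main}

\paragraph{Proof of Theorem~\ref{thm:long}.} Call a problem \emph{long} if all its horizons are at least $n+r$. By the recurrence in Appendix~\ref{app:energy}, the errors of two long problems with the same order and teacher are comparable on bounded sets. We show by induction on $r$ that every long problem with a minimal teacher has the stated type.

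For $r=0$, apply Lemma~\ref{lem:zero} with $h=n$, $m_0=0$ and all $\ell_j=n+1$. The admissible pairs are $(d,d)$ for $0\le d\le n$, and $\varphi(d,d)=np+(m-p)d$. The minimum is $n\min\{m,p\}$. It is attained once if $m\ne p$, and by all $n+1$ pairs if $m=p$.

Let $r\ge1$, and suppose first that $G_0(\Ts)\ne0$. Permute the inputs and outputs so that its $(1,1)$ entry is nonzero, and take all horizons equal to $n+r\ge2$. Lemma~\ref{lem:deflation} leads to a long problem of order $n-1$ with a minimal teacher of order $r-1$. The exponents of the two problems differ by $m+p$ and their multiplicities agree, as required.

If $G_0(\Ts)=0$, fix the neighborhood $\mathcal B$ and consider
\[
\Psi_\tau(A,B,C)=\big(A(I-\tau A)^{-1},\ (I-\tau A)^{-1}B,\ C\big).
\]
For small $\tau$ this is a diffeomorphism on a neighborhood of $\overline{\mathcal B}$, with inverse $\Psi_{-\tau}$. It sends $\Ts\oplus0$ to $\Psi_\tau(\Ts)\oplus0$ and replaces the series $G(w)$ by $G(w+\tau)$. It preserves controllability and observability, since $A$ and $A(I-\tau A)^{-1}$ are polynomials in each other.

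The differences of Markov parameters become $\bar C\bar A^k(I-\tau\bar A)^{-k-1}\bar B$. By the Cayley--Hamilton theorem, these are combinations of $\delta_0,\dots,\delta_{n+r-1}$ with bounded coefficients. The same holds in the reverse direction, so the errors before and after $\Psi_\tau$ are comparable. Finally, the series of a minimal teacher of order $r\ge1$ is not identically zero. We can thus choose a small $\tau$ at which it does not vanish. Then $G_0(\Psi_\tau(\Ts))\ne0$, and the previous case applies on $\Psi_\tau(\mathcal B)$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:all}.} Start with $H_{ij}=H$. Apply Lemma~\ref{lem:deflation} repeatedly, each time moving the first input and the first output to the last position. The teacher remains regular. The current first input and first output are always among those used least often, so $H_{ij}\le\min\{H_{i1},H_{1j}\}$ holds at each step. After $s$ steps the largest horizon is $H-\lfloor s/m\rfloor-\lfloor s/p\rfloor$.

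If $\ell\le0$, we stop as soon as no horizon is positive. The remaining problem has type $(0,1)$, and the increments in Lemma~\ref{lem:deflation} sum to $Hmp$. This proves (c).

If $\ell\ge1$, we perform $r$ steps. After relabeling, we reach the problem of order $h$ with the zero teacher and horizons
\[
H_{ij}=\ell-\one\{i\le m_0\}-\one\{j\le p_0\}.
\]
The increments sum to $Hmp-\sum_{i,j}(H_{ij})_+$.

If $\ell=1$, only $M$ outputs and $P$ inputs are constrained, each pair with horizon one. The increments sum to $Hmp-MP$. Apply Lemma~\ref{lem:zero} with $(M,P,0)$ in place of $(m,p,m_0)$ and all $\ell_j=1$. The admissible pairs are $(0,e)$ for $0\le e\le\min\{h,P\}$. They form a chain, and $\varphi(0,e)=eM+(h-e)(P-e)$. This proves (b).

If $\ell\ge2$, all final horizons are nonnegative, so the increments sum to $r(m+p)$. Apply Lemma~\ref{lem:zero} with $\ell_j=\ell-\one\{j\le p_0\}$. An admissible pair with difference $e\in\{0,\dots,p\}$ exists exactly when $\sigma(e)\le h$. For such $e$, the function $\varphi$ is minimized at $d=\sigma(e)$. This is the only minimizer if $m>p$, and all admissible $d$ tie if $m=p$. The resulting function of $e$ is strictly convex, because $\sigma$ is convex. It therefore has one minimizer or two consecutive ones. Two pairs whose differences $e$ differ by at most one are always comparable. Hence all minimizing pairs form a chain, and counting them proves (a). \hfill$\square$

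\section{Diagonal Networks, Proof of Theorem~\ref{thm:diag}}\label{app:diag}

Let $f_i\in\R^m$ be the columns of $C$ and let $g_i\in\R^p$ be the transposed rows of $B$. Then $G_k=\sum_ia_i^kf_ig_i^\top$. Write $\phi(x)=(n-1)x+mp\sum_{k<H}(1-kx)_+$. This function is nondecreasing for $x\ge1$, so $\Phi=\min_{x\ge0}\phi(x)$. By Lemma~\ref{lem:energy}, the bounds on $F_N$ follow from
\begin{equation}\label{eq:diag}
\eps^{\Phi+r(m+p)}\lesssim\Pi(\Delta\le\eps)\le\eps^{\min\{n,\Phi\}-o(1)}.
\end{equation}

\paragraph{Lower bound in \eqref{eq:diag}.} We work in a small neighborhood of $\Ts\oplus0$. For $i\le r$, minimality implies that the teacher's $f_i$ and $g_i$ are nonzero. The map $(a_i,f_i,g_i)\mapsto(a_i,f_ig_i^\top)$ then has constant rank $m+p$ nearby. So these $r$ states match the teacher to within $O(\eps)$ on a set of volume $\asymp\eps^{r(m+p)}$. If $n=r$ we are done.

Otherwise, let $x\in[0,1]$ minimize $\phi$ and put $\delta=\eps^x$. Require $|a_i-a_n|\le\delta$ for $r<i<n$. This has volume $\gtrsim\delta^{n-1}$. By the binomial theorem, the extra states contribute $O(\eps)$ to $G_0,\dots,G_{H-1}$ provided that
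\[
\Big\|\sum_{i>r}\Big(\frac{a_i-a_n}{\delta}\Big)^kf_ig_i^\top\Big\|\lesssim\min\{1,\eps\delta^{-k}\}\qquad(0\le k<H).
\]
For fixed $a$ and $g$, these matrices are bounded linear functions of $f$. Partition the image of a small ball of vectors $f$ into boxes with the indicated side lengths. Some box has a preimage of volume $\gtrsim\prod_{k<H}\min\{1,\eps\delta^{-k}\}^{mp}$. Subtracting one point of this preimage from the others gives a set of the same volume on which the conditions hold. The product of the three volumes is $\gtrsim\eps^{r(m+p)+\Phi}$.

\paragraph{Upper bound in \eqref{eq:diag}.} The prior is at most a constant times the law under which all entries of $B$ and $C$ are independent standard Gaussians and the $a_i$ are independent and uniform on a large interval $\mathcal I$. Let $\xi_0,\dots,\xi_{H-1}\in\R^{m\times p}$ have independent $\mathcal N(0,\eps^{-2})$ entries, and put $P_\xi(a)=\sum_k\xi_ka^k$. Then
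\[
\one\{\Delta\le\eps\}\lesssim e^{-\Delta^2/(2\eps^2)}=\E_\xi\exp\Big(\mathrm i\sum_{j=1}^nf_j^\top P_\xi(a_j)g_j-\mathrm i\sum_k\Tr\big(\xi_k^\top G_k(\Ts)\big)\Big).
\]
For standard Gaussian $f$ and $g$ we have $\E e^{\mathrm if^\top Pg}=\det(I+P^\top P)^{-1/2}\le(1+\|P\|_F^2)^{-1/2}$. The states are independent, so
\[
\Pi(\Delta\le\eps)\lesssim\E_\xi\Big(\int_{\mathcal I}\frac{da}{1+\|P_\xi(a)\|_F}\Big)^n
\lesssim\E_\xi\Big(\eps+\sum_R\frac{\Lambda_R}{R}\Big)^n.
\]
Here $R$ runs over the powers of two in $[1,1/\eps]$, and $\Lambda_R$ is the measure of $\{a\in\mathcal I:\|P_\xi(a)\|_F\le R\}$.

This set is a union of at most $2H$ intervals. If $\Lambda_R\ge\delta$, it therefore contains one of $O(1/\delta)$ grid intervals of length $\delta/(4H)$. By equivalence of norms on polynomials of degree less than $H$, the $k$th Taylor coefficient of $P_\xi$ at the left end of that interval is $O(R\delta^{-k})$. At a fixed point of $\mathcal I$, the entries of these coefficients are jointly Gaussian with covariance $\gtrsim\eps^{-2}I$. A union bound gives
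\[
\Pr(\Lambda_R\ge\delta)\lesssim\delta^{-1}\prod_{k<H}\min\{1,\eps R\delta^{-k}\}^{mp}.
\]
Sum over dyadic $R=\eps^{-y}$ and $\delta=\eps^x$ with $x,y\in[0,1]$. Up to logarithmic factors, $\Pi(\Delta\le\eps)$ is at most $\eps^n$ plus the largest value of
\[
\eps^{\,ny+(n-1)x+mp\sum_{k<H}(1-y-kx)_+}.
\]
For $y<1$ the exponent equals $ny+(1-y)\phi\big(x/(1-y)\big)\ge\min\{n,\Phi\}$. For $y=1$ it is at least $n$. This proves \eqref{eq:diag}.

\paragraph{Growth in $n$.} Let $H\ge n$. For $1/H\le x\le1$, comparison with an integral shows that $\sum_{k<H}(1-kx)_+$ lies between $1/(2x)$ and $1+1/(2x)$. For $x<1/H$ the sum is at least $H/2\ge n/2$. Minimizing $(n-1)x+mp/(2x)$ gives $\Phi=\sqrt{2mpn}+O(1)$, which is less than $n$ for large $n$. \hfill$\square$

\end{document}
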